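\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\QQ}{\mathbb Q}\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cO}{\mathcal O}\newcommand{\cT}{\mathcal T}
\newcommand{\ab}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\eb}{\mathbf e}\newcommand{\mb}{\mathbf m}
\newcommand{\vb}{\mathbf v}\newcommand{\zb}{\mathbf z}\newcommand{\Vb}{\mathbf V}\newcommand{\sbb}{\mathbf s}
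\newcommand{\btheta}{\boldsymbol\theta}\newcommand{\bnu}{\boldsymbol\nu}\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\ind}{\mathbf 1}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\mathrm{Regret}}\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\sign}{sign}

\title{The Minimax Regret of Linear Contextual Dueling Bandits\\ at Every Reward Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear contextual dueling bandit, a learner repeatedly compares two arms and observes a Bradley--Terry--Luce preference. Li, Zhao and Gu (2024) proved that Feel-Good Thompson sampling has regret $\tilde\cO(e^Bd\sqrt T)$, where $d$ is the dimension, $T$ is the horizon and $B$ bounds the norm of the reward parameter. Later work moved the exponential factor into an additive term. We remove it and determine the optimal dependence on $B$. We give an algorithm, based on a log-concave generalized posterior, whose expected regret is at most
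\[
\min\Big\{BT,\ \ d\sqrt T+B\sqrt{\min\{B,d\}\,T}+Bd+\min\big\{Bd^2,\,(Bd^2T^2)^{1/3}\big\}\Big\}
\]
up to logarithmic factors. We prove a matching lower bound for every $B\ge1$, provided $d$ is at least a constant multiple of $\log T$. In particular, the rate $d\sqrt T$ survives on long polynomial horizons exactly when $B=\tilde\cO(d^{2/3})$.
\end{abstract}

\section{Introduction}

Pairwise preferences are the basic training signal in reinforcement learning from human feedback (RLHF). Their simplest online model is the dueling bandit \citep{yue2012}. Its linear contextual version \citep{saha2021,bengs2022} allows action sets that are infinite and change from round to round, and it generates preferences from a linear reward through the Bradley--Terry--Luce (BTL) model. For this problem \citet{li2024} designed the posterior sampling algorithm FGTS.CDB. They proved that its regret is $\tilde\cO(d\sqrt T)$ and that $\Omega(d\sqrt T)$ is necessary.

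These two bounds match only if the reward scale $B$ is regarded as a constant. The explicit form of the upper bound \citep[Theorem A.1]{li2024} contains a factor $e^B$. The cause is saturation: when two rewards are far apart, the comparison is almost deterministic and says little about the size of the gap. \citet{di2025}, \citet{zhang2026} and \citet{benyahmed2026} removed the exponential from the coefficient of $\sqrt T$, but kept it in an additive term. Once $B$ exceeds $\log T$, that is, once some comparisons are essentially noiseless, none of these guarantees improves on the trivial bound $\cO(BT)$. This leads to the question:
\begin{center}
\textit{What is the minimax regret of linear contextual dueling bandits\\ as a function of $B$, $d$ and $T$ together?}
\end{center}
We show that, for $d\gtrsim\log T$ and up to logarithmic factors, the answer is
\begin{equation}\label{eq:rate}
\Phi(B,d,T):=\min\Big\{BT,\ \ d\sqrt T+B\sqrt{\min\{B,d\}\,T}+Bd+\min\big\{Bd^2,(Bd^2T^2)^{1/3}\big\}\Big\}.
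\end{equation}
The paper makes three contributions.
\begin{itemize}[leftmargin=*]
\item We introduce the algorithm Cut--Check--Probe (CCP) and prove that its expected regret is $\tilde\cO(\Phi)$ for all $B\ge1$, $d$ and $T$, against adaptively chosen and possibly infinite action sets. To our knowledge, this is the first bound in that setting with no term exponential in $B$.
\item We prove that every algorithm has regret $\tilde\Omega(\Phi)$ when $d\ge300\log(4T)$. Hence no bound of the form $\tilde\cO(d\sqrt T+\mathrm{poly}(B,d))$ can hold in general.
\item We develop a posterior update that gains in proportion to the size of a prediction error even when the comparison is saturated. We combine it with a dyadic exploration scheme that exposes such errors at a rate independent of the number of arms.
\end{itemize}

\noindent\textbf{Notation.}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, $\|\zb\|_{\Vb}^2=\zb^\top\Vb\zb$, and $\eb_i$ is a standard basis vector. We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The symbols $\cO,\Omega,\lesssim,\gtrsim$ hide absolute constants only, and a tilde also hides powers of $\log(4BdT)$.

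\begin{table}[ht]
\centering\small
\caption{Worst-case regret under BTL feedback with linear rewards. For GINOP the action set is fixed, and polynomial factors in $B$ are suppressed as in the original statement. Our lower bound assumes $d\ge300\log(4T)$.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Result & Regret\\
\midrule
MaxInP \citep{saha2021} & $\tilde\cO(e^{2B}d\sqrt T)$\\
FGTS.CDB \citep{li2024} & $\tilde\cO(e^{B}d\sqrt T)$\\
RCDB-S \citep{di2025} & $\tilde\cO(B^{3/2}d\sqrt T+e^{\cO(B)}\mathrm{poly}(d))$\\
SI-CDB \citep{zhang2026} & $\tilde\cO(d\sqrt{BT}+e^{4B}B^2d^2)$\\
GINOP \citep{benyahmed2026} & $\tilde\cO(d\sqrt T+e^{2B}d^3)$\\
\textbf{CCP (Theorem \ref{thm:upper})} & $\tilde\cO(\Phi)\le\tilde\cO\big(d\sqrt T+B\sqrt{\min\{B,d\}T}+Bd^2\big)$\\
\midrule
Lower bound \citep{li2024} & $\Omega(d\sqrt T)$\\
\textbf{Lower bound (Theorem \ref{thm:lower})} & $\tilde\Omega(\Phi)$\\
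\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Contextual dueling bandits.}
\citet{saha2021} and \citet{bengs2022} gave algorithms based on confidence bounds, and \citet{li2024} adapted the Feel-Good Thompson sampling of \citet{zhang2022}. Like the last two papers, we use the logarithm of a posterior normalizing constant as a potential. \citet{saha2022} bound a regret measured in winning probabilities. Converting it to reward regret costs only a factor $\cO(B)$, but their bound for general classes grows with the square root of the number of arms.

\noindent\textbf{Saturation of the logistic link.}
For logistic bandits, \citet{faury2020} and \citet{abeille2021} confined the worst-case curvature to an additive term. The results closest to ours do the same for dueling bandits \citep{di2025,zhang2026,benyahmed2026}; see Table~\ref{tab}. These papers also treat corrupted feedback or nonlinear rewards, which we do not. \citet{chen2025} obtained a sample complexity polynomial in the reward range for RLHF with i.i.d.\ prompts, by repeatedly improving the policy that serves as the opponent.

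\noindent\textbf{Contextual search and one-sided feedback.}
Cutting a log-concave measure near its mean is a classical technique \citep[see][]{bertsimas2004}. \citet{paesleme2022} used log-concave density updates for contextual search with corruptions, and \citet{sakaue2026} gives recent results for noisy contextual search. In that problem the learner chooses the threshold of each query, so it can always ask a balanced question. In ours, the action set may contain no balanced pair. The feedback is then one-sided, as in apple tasting \citep{helmbold2000,raman2024}, and one of our hard instances extends the apple-tasting lower bound for singletons. Other borrowed devices are credited where they are used.

\section{Problem Setting}

\noindent\textbf{Linear contextual dueling bandits.}
We work in the model of \citet{li2024} and identify each response to the current prompt with its feature vector. In round $t\in[T]$ the learner receives an action set $\cA_t\subset\RR^d$, which may depend on the past. It selects $\ab_t^1,\ab_t^2\in\cA_t$, possibly equal.

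\begin{assumption}[Linear reward]\label{ass}
Each $\cA_t$ is a nonempty compact subset of the unit ball. The reward of arm $\ab$ is $\ip{\btheta_*}{\ab}$, where $\btheta_*$ is unknown and $\|\btheta_*\|\le B$ for a known $B\ge1$.
\end{assumption}

\noindent\textbf{Stochastic preference model.}
Let $g(x)=1/(1+e^{-x})$, $\zb_t=\ab_t^1-\ab_t^2$ and $u_t=\ip{\btheta_*}{\zb_t}$. Let $\cH_t$ be the history up to and including the choice of the pair in round $t$. The learner observes $y_t\in\{\pm1\}$ with $\PP(y_t=1\mid\cH_t)=g(u_t)$.

\noindent\textbf{Learning objective.}
With $\ab_t^*$ a best arm in $\cA_t$, the regret is
\[
\regret(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\Big\langle\btheta_*,\ \ab_t^*-\frac{\ab_t^1+\ab_t^2}2\Big\rangle\in[0,2B].
\]

\section{Algorithm Description}

Algorithm~\ref{alg} uses the constants and the convex function
\[
L=4\log(4BdT)>5,\qquad \eta=2^{-14},\qquad \beta=2^{27}dL^2,\qquad \psi(x)=\frac{x^2}{1+|x|}.
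\]
It maintains a weight function $W_t$ on $\RR^d$. The first weight $W_1$ is the probability density proportional to $\exp(-d\|\btheta\|^2/(2B^2))\ind\{\|\btheta\|\le2B\}$. Let $p_t=W_t/\int W_t$, and let $\mb_t$ and $\bSigma_t$ be its mean and covariance. A pair of arms with difference $\zb$ is called
\[
\text{\emph{wide} if }\ \|\zb\|_{\bSigma_t}>20\big(L+|\ip{\mb_t}{\zb}|\big),\qquad\quad
\text{\emph{flat} if }\ |\ip{\mb_t}{\zb}|\le3 .
\]
For the pair that is played, we write $\mu_t=\ip{\mb_t}{\zb_t}$ and $w_t=20(L+|\mu_t|)$. All choices left open below are made by a fixed measurable rule.

\begin{algorithm}[ht]
\caption{Cut--Check--Probe (CCP)}\label{alg}
\begin{algorithmic}[1]
\STATE Input: tolerance $R\ge1$ and probing rate $\epsilon\in(0,1]$.
\FOR{$t=1,\dots,T$}
\IF{$\cA_t$ contains a wide pair}
\STATE Play it (\emph{cut round}).
\ELSIF{$\cA_t$ contains a flat pair whose difference $\zb$ has $\omega_t(\zb)>R$}
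\STATE Play it (\emph{check round}).
\ELSE
\STATE (\emph{Regular round}.) Play a star probe with probability $\epsilon/2$, a tree probe with probability $\epsilon/2$, and the optimistic pair otherwise.
\ENDIF
\STATE Observe $y_t$. Update $W_t$ by \eqref{eq:cut} in a cut round and by \eqref{eq:tilt} in any other round.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Posterior update.}
A cut round removes a halfspace:
\begin{equation}\label{eq:cut}
W_{t+1}(\btheta)=W_t(\btheta)\ind\{y_t\ip{\btheta}{\zb_t}\ge-2L\}.
\end{equation}
Let $\cT$ be the set of all other rounds. For $t\in\cT$, put $X_t(\btheta)=\ip{\btheta-\mb_t}{\zb_t}$ and $\xi_t=(1+y_t)/2-g(\mu_t)$. Let $\iota_t=\ind\{y_t\mu_t\le-2L\}$ indicate that a heavy favorite has lost. Then
\begin{gather}
W_{t+1}=W_t\exp\big((f_t+h_t)/2\big),\label{eq:tilt}\\
f_t=\frac\eta{w_t}\Big(\xi_tX_t-\frac{\xi_t^2}8\psi(X_t)\Big),\qquad
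h_t=\iota_t\frac{d|\mu_t|}{8B^2}\Big(y_tX_t-\frac{|\mu_t|}4\Big).\notag
\end{gather}
Both functions are concave, so every $W_t$ is the initial Gaussian factor times a log-concave function. Step 1 of Appendix~\ref{app:potential} shows that $\int W_t$ is always positive.

\noindent\textbf{Confidence set.}
Let $\cF\subset\cT$ consist of the rounds in which the played pair is flat. Define
\[
\cC_t=\Big\{\btheta:\ \|\btheta\|\le B,\quad y_i\ip{\btheta}{\zb_i}\ge-L\ \text{ for all } i<t,\quad \sum_{i\in\cF,\,i<t}\psi\big(\ip{\btheta}{\zb_i}-\mu_i\big)\le\beta\Big\},
\]
and replace it by $\{\mathbf 0\}$ if it is empty. The width in direction $\zb$ is $\omega_t(\zb)=\max_{\btheta\in\cC_t}|\ip{\btheta-\mb_t}{\zb}|$. We abbreviate $\omega_t(\zb_t)$ to $\omega_t$.

\noindent\textbf{Arm selection in regular rounds.}
We suppress the index $t$ on the following objects. Let $\bb_0$ maximize $\ip{\mb_t}{\cdot}$ on $\cA_t$. The \emph{depth} of an arm $\ab$ is $\ip{\mb_t}{\bb_0-\ab}\in[0,4B]$. Let $n=2^{k_0}$ be the least power of two exceeding $4B$, so that $n\le8B$ and $k_0+1\le L$.

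For $0\le j<n$, \emph{layer} $j$ consists of the arms with depth in $[j,j+1)$. Fix an arm $\bb_j$ in each nonempty layer $j\ge1$. For a dyadic interval $I\subset\{0,\dots,n-1\}$, let $\bb_I=\bb_j$, where $j$ is the first nonempty layer in $I$. Let $I^+$ be the dyadic parent of $I$.
\begin{itemize}[leftmargin=*]
\item The \emph{optimistic pair} is $(\ab,\bb_0)$, where $\ab$ maximizes $\max_{\btheta\in\cC_t}\ip{\btheta}{\ab-\bb_0}$ among arms of depth at most $3$.
\item A \emph{star probe} draws $j\in\{0,\dots,n-1\}$ with probability proportional to $1/(j+1)$ and plays $(\bb_j,\bb_0)$.
\item A \emph{tree probe} draws $k$ uniformly from $\{0,\dots,k_0-1\}$, draws a uniform dyadic interval $I$ of length $2^k$, and plays $(\bb_I,\bb_{I^+})$.
\end{itemize}
If the drawn layer or interval contains no arm, the probe plays $(\bb_0,\bb_0)$.

\noindent\textbf{Comparison with earlier algorithms.}
Pairing a greedy arm with an optimistic opponent is standard \citep{bengs2022,zhang2026}, and the star probe is a form of inverse gap weighting \citep{abe1999}. CCP differs in applying optimism only at constant depth. Deeper arms are examined at random, and largely against one another. FGTS.CDB weights its posterior by a logistic log-likelihood, which is nearly constant far on the winning side. In contrast, $f_t$ and $h_t$ keep growing linearly there.

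\section{Main Results}

Our first theorem bounds the regret of CCP by the rate $\Phi$ of \eqref{eq:rate}.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and put $\Gamma=\min\{Bd,\,d+B^2\}$. Run Algorithm~\ref{alg} with $R=\max\{1,(Bd^2/T)^{1/3}\}$ and $\epsilon=\min\{1,\sqrt{\Gamma/(BT)}\}$. Then, for all $B\ge1$ and all integers $d,T\ge1$,
\[
\EE[\regret(T)]=\cO\big(\Phi(B,d,T)\log^4(4BdT)\big).
\]
\end{theorem}

The second shows that no algorithm does substantially better.

\begin{theorem}\label{thm:lower}
Let $B\ge1$ and $d\ge300\log(4T)$. For every randomized algorithm there are a parameter $\btheta_*$ and a deterministic sequence of action sets satisfying Assumption~\ref{ass} such that
\[
\EE[\regret(T)]=\Omega\big(\Phi(B,d,T)/\log^2(4T)\big).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:upper} implies each upper bound in Table~\ref{tab}, up to logarithmic factors. Indeed, $\Phi\le d\sqrt T+B^{3/2}\sqrt T+2Bd^2$. The middle term is $\tilde\cO(\sqrt T)$ if $B\le\log T$, and it is at most $B^{3/2}e^{B/2}$ otherwise. So a weak form of the theorem is $\tilde\cO(d\sqrt T+Bd^2+e^B)$.
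\end{remark}

\begin{remark}
If $B\le d^{2/3}$ and $T\ge B^2d^2$, the regret of CCP is $\tilde\cO(d\sqrt T)$, with no power of $B$. For larger $B$ and $B^2d^2\le T\le e^{d/300}/4$, the minimax regret is $\tilde\Theta(B\sqrt{\min\{B,d\}T})$. Taking $B=d$ and $T$ a large power of $d$ rules out any general bound $\tilde\cO(d\sqrt T+\mathrm{poly}(B,d))$.
\end{remark}

\begin{remark}
No term of $\Phi$ can be dropped. The term $d\sqrt T$ dominates for $B=1$ and $T\ge d^2$. For $B=d^{3/4}$ and increasing $T$, the order of $\Phi$ is successively
\[
BT,\qquad Bd,\qquad (Bd^2T^2)^{1/3},\qquad Bd^2,\qquad B^{3/2}\sqrt T,
\]
with transitions at $T=d$, $d^{5/4}$, $d^{11/4}$ and $d^{13/4}$.
\end{remark}

\section{Overview of Proof}\label{sec:overview}

This section states the four lemmas behind Theorem~\ref{thm:upper} and describes the instances behind Theorem~\ref{thm:lower}. The theorems are proved in Appendix~\ref{app:main} and the lemmas in Appendix~\ref{app:lemmas}. We measure the error of the prediction $\mu_t$ by
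\[
\delta_t=u_t-\mu_t,\qquad J_t=J(u_t,\mu_t),\qquad\text{where}\quad J(u,\mu)=\big(g(u)-g(\mu)\big)(u-\mu)\ge0 .
\]

\subsection{Regret Decomposition}

Cut rounds, check rounds and probes are each charged the maximal regret $2B$. The optimistic pair can fail badly only when the best arm lies deep. In a regular round, let $j$ be the layer of $\ab_t^*$ and define
\[
U_t=\ip{\btheta_*}{\bb_j-\bb_0},\qquad D_t=(U_t+3)\ind\{j\ge3,\ U_t\ge-2\}.
\]
In other rounds put $D_t=0$.

\begin{lemma}\label{lem:decomp}
If $\btheta_*\in\cC_t$ and the optimistic pair is played in round $t$, then $t\in\cF$ and
\[
\Delta_t\le D_t+\tfrac52(R-1)+\tfrac32\min\{1,\omega_t\}.
\]
\end{lemma}

\noindent\textbf{Challenge 1: Finding a good arm among many layers.}
A tree probe hits a given interval of length $2^k$ with probability about $2^k/B$. The predicted gap of that probe is below $2^{k+1}$, so the step size $1/w_t$ is at least about $2^{-k}$. The two factors cancel. Thus an error anywhere on the path from $\bb_j$ to $\bb_0$ is exposed at rate about $1/B$. Star probes give a second bound, which is better when $B<d$.

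\begin{lemma}\label{lem:probe}
Let $\EE_t$ denote expectation given the past and $\cA_t$, before the algorithm randomizes. In every regular round,
\[
\epsilon D_t\lesssim BL^3\,\EE_t\Big[\frac{J_t}{w_t}\Big]
\qquad\text{and}\qquad
\epsilon D_t\lesssim L^3\,\EE_t\Big[\frac{J_t}{w_t}+\iota_t|\mu_t\delta_t|\Big].
\]
\end{lemma}

\subsection{Potential-Based Analysis}

The potential $Z_t=\log\int W_t$ never increases, and it falls by a constant in each cut round. On the other hand, $W_t$ grows near $\btheta_*$ whenever a prediction is wrong. Comparing the two gives the next lemma.

\begin{lemma}\label{lem:potential}
There is an event $\cE_1$ of probability at least $1-(T+1)e^{-L}$ on which there are at most $8dL$ cut rounds, $\btheta_*\in\cC_t$ for all $t$, and
\[
\sum_{t\in\cT}\frac{J_t}{w_t}\le2^{17}dL,\qquad
\sum_{t\in\cT}\iota_t|\mu_t\delta_t|\le64B^2L,\qquad
\sum_{t\in\cF}\psi(\delta_t)\le\beta .
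\]
\end{lemma}

\noindent\textbf{Challenge 2: Counting check rounds.}
Since $\psi$ grows only linearly, the last constraint in $\cC_t$ penalizes large errors too weakly to yield $d^2/R^2$ checks. We use the sign constraints as well. A parameter that satisfies them and has many large errors would have predicted many nearly fair coin flips. Appendix~\ref{app:ellipsoid} shows that this is unlikely, simultaneously for all parameters.

\begin{lemma}\label{lem:width}
There is an event $\cE_2$ of probability at least $1-e^{-L}$ such that, on $\cE_1\cap\cE_2$, the number of check rounds is $\cO(dL^3+d^2L^4/R^2)$ and $\sum_{t\in\cF}\min\{1,\omega_t\}=\cO(dL^2\sqrt T)$.
\end{lemma}

\subsection{Hard Instances}

The term $B\sqrt{\min\{B,d\}T}$ comes from a \emph{ladder} of about $\min\{B,d\}$ arms, spaced so that all comparisons are essentially deterministic. In one unknown phase, one unknown arm jumps to the top. In the other phases its reward also varies, but inside a gap of the ladder, so no comparison detects the variation.

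The last term of $\Phi$ comes from a ball of arms together with one safe arm. Until the learner has nearly located the best arm of the ball, every ball arm it tries loses to the safe arm. It therefore cannot tell whether exploring the ball is very costly or necessary.

\section{Conclusion}

We have determined the minimax regret of linear contextual dueling bandits up to logarithmic factors, for every reward scale $B\ge1$ and every dimension $d\gtrsim\log T$. Three questions remain open. Our lower bound does not cover $d=o(\log T)$. Our guarantee is statistical: CCP uses exact posterior moments and searches over pairs of arms, its constants are large, and we make no claim about running time. Finally, we do not know whether a rule as simple as the two independent posterior samples of FGTS.CDB can attain $\Phi$.

\appendix

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:upper}}

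Let $\cE=\cE_1\cap\cE_2$, so that $\PP(\cE^c)\le(T+2)e^{-L}\le1/(B^2T)$. We always have $|\mu_t|\le4B$ and $J_t\le|\delta_t|\le6B$. Lemma~\ref{lem:potential} therefore gives
\[
\EE\sum_{t\in\cT}\frac{J_t}{w_t}\lesssim dL,\qquad \EE\sum_{t\in\cT}\iota_t|\mu_t\delta_t|\lesssim B^2L .
\]
Whether a round is regular is decided before the algorithm randomizes. Summing Lemma~\ref{lem:probe} over the regular rounds thus yields $\EE\sum_tD_t\lesssim L^4\Gamma/\epsilon$.

The expected number of probes is at most $\epsilon T$, and $\cE^c$ contributes at most $2$ to the expected regret. On $\cE$, charge $2B$ for each cut round, check round and probe, and apply Lemma~\ref{lem:decomp} to the remaining rounds. By Lemmas~\ref{lem:potential} and~\ref{lem:width},
\[
\EE[\regret(T)]\lesssim L^4\Big(Bd+\frac{Bd^2}{R^2}+(R-1)T+d\sqrt T+B\epsilon T+\frac\Gamma\epsilon\Big).
\]
By the choice of $R$, both $Bd^2/R^2$ and $(R-1)T$ are at most $\min\{Bd^2,(Bd^2T^2)^{1/3}\}$. If $\Gamma\le BT$, the last two terms sum to $2\sqrt{B\Gamma T}$. If $\Gamma>BT$, the whole regret is at most $2BT\le2\sqrt{B\Gamma T}$. Finally, $\sqrt{B\Gamma}\le B\sqrt d$ always, and $\sqrt{B\Gamma}\le d+B^{3/2}$ when $B\le d$. Together with the trivial bound $2BT$, this proves the theorem.\qed

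\subsection{Proof of Theorem \ref{thm:lower}}

Put $\ell=\log(4T)$ and assume $d\ge300\ell$. Fix an algorithm. Let $\mathfrak R$ be the supremum of its expected regret over instances with deterministic action sets that satisfy Assumption~\ref{ass}. We use three lemmas.

\begin{lemma}\label{lem:basis}
$\mathfrak R\gtrsim\min\{BT,Bd\}$.
\end{lemma}

\begin{lemma}\label{lem:ladder}
If $B\ge24\ell^2$, then $\mathfrak R\gtrsim\ell^{-2}B\sqrt{\min\{B,d,T\}\,T}$.
\end{lemma}

\begin{lemma}\label{lem:ball}
We have $\mathfrak R\gtrsim\min\{BT,d\sqrt T\}$. Moreover, $\mathfrak R\gtrsim\min\{Bd^2/r^2,\,rT\}$ whenever $\ell\le r\le B/16$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A_1,\dots,A_4$ be the four summands in \eqref{eq:rate}, in order. Since $\Phi\le\sum_i\min\{BT,A_i\}$, it suffices to show $\mathfrak R\gtrsim\ell^{-2}\min\{BT,A_i\}$ for each $i$. Lemmas~\ref{lem:ball} and~\ref{lem:basis} do this for $i=1$ and $i=3$.

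For $i=2$, use Lemma~\ref{lem:ladder} if $B\ge24\ell^2$. Otherwise $A_2\le24\ell^2A_1$.

For $i=4$, suppose first that $B\ge16\ell$. Apply Lemma~\ref{lem:ball} with $r$ the point of $[\ell,B/16]$ nearest to $r_0=(Bd^2/T)^{1/3}$. The resulting minimum is $Bd^2/\ell^2$ if $r_0<\ell$, is $BT/16$ if $r_0>B/16$, and is $(Bd^2T^2)^{1/3}$ otherwise. If instead $B<16\ell$, then
\[
A_4\le(Bd^2)^{1/4}\big((Bd^2T^2)^{1/3}\big)^{3/4}=d\sqrt{BT}\le4\sqrt\ell A_1.\qedhere
\]
\end{proof}

\section{Proof of Lemmas in Section \ref{sec:overview} and Appendix \ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:decomp}}

The played pair has $\mu_t\in[-3,0]$, so $t\in\cF$. Let $\ab^\dagger$ be a best arm among those of depth at most $3$. Optimism and $\btheta_*\in\cC_t$ give
\[
\ip{\btheta_*}{\ab^\dagger-\bb_0}\le\mu_t+\omega_t\le\omega_t,\qquad
\ip{\btheta_*}{\ab^\dagger-\ab_t^1}\le\mu_t+\omega_t-u_t\le2\omega_t .
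\]
Hence $\Delta_t\le\ip{\btheta_*}{\ab_t^*-\ab^\dagger}+\frac32\omega_t$. In a regular round every flat pair has width at most $R$. In particular, $\omega_t\le(R-1)+\min\{1,\omega_t\}$.

It remains to show that $\ip{\btheta_*}{\ab_t^*-\ab^\dagger}\le D_t+R-1$. If $j\le2$, the left side is zero. Suppose $j\ge3$. The depths of $\ab_t^*$ and $\bb_j$ differ by less than $1$, so they form a flat pair and $\ip{\btheta_*}{\ab_t^*-\bb_j}\le1+R$. Therefore
\[
\ip{\btheta_*}{\ab_t^*-\ab^\dagger}\le\ip{\btheta_*}{\ab_t^*-\bb_0}\le(U_t+2)+(R-1)\le D_t+R-1 .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:probe}}

We may assume $j\ge3$ and $U_t\ge-2$, so that $D_t=U_t+3\ge1$.

\noindent\textbf{Tree probes.}
Let $\{j\}=I_0\subset I_1\subset\dots\subset I_{k_0}$ be the dyadic intervals containing $j$. For $0\le k<k_0$, let $u^k$ and $\mu^k$ be the inner products of $\bb_{I_k}-\bb_{I_{k+1}}$ with $\btheta_*$ and $\mb_t$. Since $\bb_{I_0}=\bb_j$ and $\bb_{I_{k_0}}=\bb_0$,
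\[
-2^{k+1}<\mu^k\le0,\qquad \sum_k\mu^k\le-3,\qquad\sum_ku^k=U_t .
\]
We claim that
\begin{equation}\label{eq:path}
\sum_kJ(u^k,\mu^k)\ge\frac{D_t}{23L}.
\end{equation}
If $k_0$ real numbers $x_k$ have sum $S\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_k\psi(x_k)\ge k_0\psi(S/k_0)=\frac{S^2}{k_0+S}\ge\frac S{k_0+1}\ge\frac SL .
\end{equation}
Let $P=\sum_k(u^k)_+$. Suppose first that $P\ge1$, so that $D_t\le4P$. For $u\ge0\ge\mu$, Lemma~\ref{lem:psi} gives $J(u,\mu)\ge J(u,0)\ge\psi(u)/4$. By \eqref{eq:jensen} with $x_k=(u^k)_+$, the sum in \eqref{eq:path} is at least $P/(4L)\ge D_t/(16L)$.

Suppose next that $P<1$. The negative parts of the $u^k$ sum to $P-U_t<3$, so $|u^k|\le3$ for all $k$. Since $g'(3)\ge1/23$, Lemma~\ref{lem:psi} gives $J(u^k,\mu^k)\ge\psi(u^k-\mu^k)/23$. The numbers $u^k-\mu^k$ have sum at least $D_t$, so \eqref{eq:jensen} again gives \eqref{eq:path}.

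The algorithm makes a tree probe with interval $I_k$ with probability $\epsilon2^k/(2k_0n)$. In that case $w_t\le20(L+2^{k+1})\le40L2^k$. These events are disjoint and $J\ge0$, so
\[
\EE_t\Big[\frac{J_t}{w_t}\Big]\ge\frac{\epsilon}{80k_0nL}\sum_kJ(u^k,\mu^k)\gtrsim\frac{\epsilon D_t}{BL^3}.
\]

\noindent\textbf{Star probes.}
Since $\sum_{i=1}^n1/i\le k_0+1\le L$, the pair $(\bb_j,\bb_0)$ is played with probability at least $\epsilon/(2(j+1)L)$. For this pair, $u_t\ge-2$, $-j-1<\mu_t\le-j\le-3$ and $\delta_t\ge D_t$.

If $j<2L$, then $w_t\le64L$ and $J_t\ge(g(-2)-g(-3))D_t$. Hence $\EE_t[J_t/w_t]\gtrsim\epsilon D_t/L^3$.

If $j\ge2L$, the outcome $y_t=1$ has probability at least $g(-2)$, and it gives $\iota_t|\mu_t\delta_t|\ge jD_t$. Hence $\EE_t[\iota_t|\mu_t\delta_t|]\gtrsim\epsilon D_t/L$.\qed

\subsection{Proof of Lemma \ref{lem:potential}}\label{app:potential}

\noindent\textbf{Step 1: The potential decreases on every trajectory.}
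Under $\btheta\sim p_t$, the variable $X_t=\ip{\btheta-\mb_t}{\zb_t}$ is centered and log-concave, with standard deviation $s=\|\zb_t\|_{\bSigma_t}$.

A cut round keeps the set $\{y_tX_t\ge-2L-y_t\mu_t\}$. Since the pair is wide, the threshold has absolute value at most $s/10$. By Lemma~\ref{lem:logconcave}, this set and its complement both have mass at least $1/e-1/10>1/4$. Thus $\int W_{t+1}>0$ and $Z_{t+1}\le Z_t+\log(3/4)\le Z_t-1/4$.

Now let $t\in\cT$, so that $s\le w_t$. If $\zb_t=\mathbf 0$, the weight does not change. Otherwise $s>0$ and
\[
|f_t|\le2\eta|\xi_tX_t|/w_t\le|X_t|/(2s).
\]
Using $e^x\le1+x+\frac12x^2e^{|x|}$, Lemma~\ref{lem:logconcave} and $1+17s\le18w_t$, we get
\[
\EE_{p_t}e^{f_t}\le1-\frac{\eta\xi_t^2}{8w_t}\cdot\frac{s^2}{18w_t}+\frac{2\eta^2\xi_t^2}{w_t^2}\cdot44s^2\le1,
\]
where the last step holds because $88\eta\le1/144$. For $\lambda=d|\mu_t|/(8B^2)$, Lemma~\ref{lem:BL} and $\|\zb_t\|\le2$ give
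\[
\log\EE_{p_t}e^{\lambda y_tX_t}\le2\lambda^2B^2/d=\lambda|\mu_t|/4 .
\]
Hence $\EE_{p_t}e^{h_t}\le1$. By the Cauchy--Schwarz inequality, $Z_{t+1}\le Z_t$. Since $Z_1=0$, the number $N_{\rm cut}$ of cut rounds satisfies
\begin{equation}\label{eq:Zup}
Z_{T+1}\le-N_{\rm cut}/4 .
\end{equation}

\noindent\textbf{Step 2: The weight grows at $\btheta_*$.}
Call $t\in\cT$ \emph{moderate} if $|\delta_t|\le w_t$. This property is $\cH_t$-measurable. In a moderate round, $F=f_t(\btheta_*)$ satisfies $|F|\le2\eta\le1$. Conditionally on $\cH_t$ we have $\EE[\xi_t]\delta_t=J_t$. Also, by Lemma~\ref{lem:psi} and $\psi(x)\le|x|$,
\[
\EE[\xi_t^2]\,\psi(\delta_t)=\big(g'(u_t)+(g(u_t)-g(\mu_t))^2\big)\psi(\delta_t)\le2J_t .
\]
Since $\delta_t^2=(1+|\delta_t|)\psi(\delta_t)\le2w_t\psi(\delta_t)$, it follows that
\[
\EE[F\mid\cH_t]\ge\frac{3\eta J_t}{4w_t},\qquad \EE[F^2\mid\cH_t]\le\frac{16\eta^2J_t}{w_t}.
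\]
From $e^{-F}\le1-F+F^2$ we obtain $\EE[e^{-F}\mid\cH_t]\le\exp(-\eta J_t/(2w_t))$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:mart}
\sum_{t\text{ moderate}}\Big(f_t(\btheta_*)-\frac{\eta J_t}{2w_t}\Big)\ge-L .
\end{equation}
Let $\cE_1$ be the event that \eqref{eq:mart} holds and $y_tu_t\ge-L$ for all $t$. Since $\PP(y_tu_t<-L\mid\cH_t)\le e^{-L}$, it has the stated probability. We work on $\cE_1$ from now on.

If $t\in\cT$ is not moderate, then $|\delta_t|>L+|\mu_t|$. So $u_t$ has the sign of $\delta_t$ and $|u_t|>L$, which forces $y_t=\sign\delta_t$. Then $\xi_t\delta_t=|\xi_t\delta_t|\ge J_t$, and $f_t(\btheta_*)\ge7\eta J_t/(8w_t)$.

If $\iota_t=1$, then $y_t\delta_t=y_tu_t+|\mu_t|\ge|\mu_t|/2$. So $y_t\delta_t-|\mu_t|/4\ge|\delta_t|/2$. Altogether,
\begin{equation}\label{eq:gain}
\sum_{t\in\cT}(f_t+h_t)(\btheta_*)\ge\frac\eta2\sum_{t\in\cT}\frac{J_t}{w_t}+\frac d{16B^2}\sum_{t\in\cT}\iota_t|\mu_t\delta_t|-L .
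\end{equation}

\noindent\textbf{Step 3: Comparison.}
Consider the ball of radius $1/(dT)$ around $\btheta_*$. It lies in the support of $W_1$, where the density varies by a factor of at most $e^{2d}$. Its $W_1$-mass is therefore at least $e^{-2d}(2BdT)^{-d}$. No cut removes any of it, because $y_t\ip{\btheta}{\zb_t}\ge-L-2>-2L$ on the ball. As $|\mu_t|\le4B$, each $f_t$ and $h_t$ is $d$-Lipschitz. Using $1+2d+d\log(2BdT)\le dL$, we conclude that
\[
Z_{T+1}\ge\frac12\sum_{t\in\cT}(f_t+h_t)(\btheta_*)-dL .
\]
Combining this with \eqref{eq:Zup} and \eqref{eq:gain} gives
\[
\frac{N_{\rm cut}}4+\frac\eta4\sum_{t\in\cT}\frac{J_t}{w_t}+\frac d{32B^2}\sum_{t\in\cT}\iota_t|\mu_t\delta_t|\le2dL .
\]
The three terms are nonnegative, so each obeys the stated bound. For $t\in\cF$ we have $w_t\le32L$, and $\psi(\delta_t)\le23J_t$ by Lemma~\ref{lem:psi}. Hence $\sum_{t\in\cF}\psi(\delta_t)\le23\cdot32\cdot2^{17}dL^2\le\beta$. It follows that $\btheta_*\in\cC_t$ for all $t$.\qed

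\subsection{Proof of Lemma \ref{lem:width}}

The following objects are used only in the analysis. Let $\cG=\{t\in\cF:|\delta_t|\le1\}$, so that $|u_t|\le4$ for $t\in\cG$. Put $\alpha=1/(130L)$, $\rho=6\sqrt{L\beta}$ and $\Vb_1=B^{-2}\mathbf I$, and define
\[
\bar\zb_t=\ind\{t\in\cG\}\min\big\{1,\ \alpha/\|\zb_t\|_{\Vb_t^{-1}}\big\}\,\zb_t,\qquad \Vb_{t+1}=\Vb_t+\bar\zb_t\bar\zb_t^\top .
\]
Both $\Vb_t$ and $\bar\zb_t$ are $\cH_t$-measurable. Capping the leverage in this way is a device from corruption-robust bandits \citep{he2022,di2025}. The next lemma is proved in Appendix~\ref{app:ellipsoid}.

\begin{lemma}\label{lem:ellipsoid}
There is an event $\cE_2$ of probability at least $1-e^{-L}$ such that, on $\cE_1\cap\cE_2$, we have $\|\btheta-\btheta_*\|_{\Vb_t}\le\rho$ for all $t$ and all $\btheta\in\cC_t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
On $\cE_1\cap\cE_2$ we have $\omega_t\le|\delta_t|+\rho\|\zb_t\|_{\Vb_t^{-1}}$. Since $\|\bar\zb_t\|_{\Vb_t^{-1}}\le1$, the elliptical potential lemma \citep[Lemma 11]{abbasi2011} gives
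\begin{equation}\label{eq:elliptic}
\sum_{t=1}^T\|\bar\zb_t\|^2_{\Vb_t^{-1}}\le2\log\frac{\det\Vb_{T+1}}{\det\Vb_1}\le2d\log(1+4B^2T)\le dL .
\end{equation}
Check rounds belong to $\cF$. At most $\beta/\psi(1/2)=6\beta$ of them have $|\delta_t|>1/2$. Each of the others lies in $\cG$ and has $\rho\|\zb_t\|_{\Vb_t^{-1}}>R-1/2\ge R/2$. For these rounds $\|\bar\zb_t\|_{\Vb_t^{-1}}\ge\min\{\alpha,R/(2\rho)\}$. By \eqref{eq:elliptic}, the number of check rounds is at most
\[
6\beta+dL\big(\alpha^{-2}+4\rho^2/R^2\big)=\cO(dL^3+d^2L^4/R^2).
\]
For $t\in\cF$ we also have $\min\{1,\omega_t\}\le\min\{1,|\delta_t|\}+\rho\|\bar\zb_t\|_{\Vb_t^{-1}}$. This is immediate if $t\notin\cG$, and it follows from $\rho\alpha\ge1$ if $t\in\cG$. Since $\min\{1,x^2\}\le2\psi(x)$, the Cauchy--Schwarz inequality gives
\[
\sum_{t\in\cF}\min\{1,\omega_t\}\le\sqrt{2\beta T}+\rho\sqrt{dLT}=\cO(dL^2\sqrt T).\qedhere
\]
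\end{proof}

\subsection{Proof of Lemma \ref{lem:basis}}

Offer $\{\eb_1,\dots,\eb_d\}$ for $T'=\min\{T,\lfloor d/4\rfloor\}$ rounds, and $\{\mathbf 0\}$ afterwards. Let $\QQ$ answer every comparison with a fair coin. At most $d/2$ basis vectors are played, so some $\eb_i$ is never played with $\QQ$-probability at least $1/2$. Take $\btheta_*=B\eb_i$. On that event the regret is $BT'$, and all comparisons are faithful in the sense of Lemma~\ref{lem:change}. Hence $\mathfrak R\ge\frac38BT'$.\qed

\subsection{Proof of Lemma \ref{lem:ladder}}

\noindent\textbf{Parameters.}
Let $K$ be the largest power of two not exceeding $\min\{T,d/(67\ell),B/(24\ell^2)\}$; this minimum is at least $1$. Put
\[
\kappa=\log_2K+3,\quad H=B/\kappa,\quad N=\lfloor\sqrt{T/K}\rfloor,\quad \tau=\lfloor\sqrt{KT}\rfloor,\quad q=\lceil64\ell\rceil .
\]
Then $\kappa\le3\ell$, $H/(8K)\ge\ell$, $N\tau\le T$ and $K(q+2)\le d$.

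There are unit vectors $\vb_1,\dots,\vb_N\in\RR^q$ with $|\ip{\vb_i}{\vb_j}|\le1/4$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $N^2e^{-q/32}<1$.

\noindent\textbf{Instances.}
We use the binary-tree factorization of threshold functions, familiar from private counting \citep{dwork2010}. Work in $\RR\times\RR^{2K-1}\times\RR^{Kq}\subset\RR^d$, where the middle block is indexed by the dyadic intervals of $[K]$. There are $N$ phases of $\tau$ rounds, after which only $\mathbf 0$ is offered. In phase $i$, arm $0$ is $\mathbf 0$ and arm $l\in[K]$ is
\[
\ab_{l,i}=\kappa^{-1/2}\Big(-\frac{K+l}{8K},\ \ \sum_{I\ni l}\eb_I,\ \ \eb_l\otimes\vb_i\Big).
\]
Each $l$ lies in $\log_2K+1$ dyadic intervals, so $\|\ab_{l,i}\|\le1$.

For $k\in[K]$, partition $\{k+1,\dots,K\}$ into a family $\mathcal I_k$ of at most $\log_2K$ dyadic intervals. For $j\in[N]$, define
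\[
\btheta_0=H\sqrt\kappa\,(1,\mathbf 0,\mathbf 0),\qquad
\btheta_{k,j}=H\sqrt\kappa\,\Big(1,\ \ -\tfrac12\eb_{\{k\}}-\sum_{I\in\mathcal I_k}\eb_I,\ \ \eb_k\otimes\vb_j\Big).
\]
These vectors have norm at most $H\kappa=B$, and
\[
\ip{\btheta_{k,j}}{\ab_{l,i}}=H\Big(-\frac{K+l}{8K}-\ind\{l>k\}+\ind\{l=k\}\big(\ip{\vb_i}{\vb_j}-\tfrac12\big)\Big).
\]
Under $\btheta_0$, the rewards of arms $0,1,\dots,K$ decrease in steps of at least $H/(8K)\ge\ell$. The same holds under $\btheta_{k,j}$ in every phase $i\ne j$, because $\ip{\vb_i}{\vb_j}-1/2\in[-1,0]$. In phase $j$ it holds for the arms other than $k$, whose rewards are all nonpositive, while arm $k$ has reward at least $H/4$.

\noindent\textbf{Regret.}
Let $\QQ$ declare the arm of smaller index the winner, with a fair coin for equal arms. Let $Y$ count the pairs $(l,i)\in[K]\times[N]$ such that arm $l$ is played in phase $i$.

Suppose $\EE_\QQ Y\ge KN/2$. Under $\btheta_0$, all comparisons are faithful and the regret is at least $YH/16$. Lemma~\ref{lem:change} gives $\mathfrak R\ge3KNH/128$.

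Otherwise there is a pair $(k,j)$ such that, with $\QQ$-probability at least $1/2$, arm $k$ is not played in phase $j$. On this event all comparisons are faithful for $\btheta_{k,j}$, and the regret is at least $\tau H/4$. Hence $\mathfrak R\ge3\tau H/32$.

Both $KN$ and $\tau$ are at least $\sqrt{KT}/2$, so $\mathfrak R\gtrsim H\sqrt{KT}$ in either case. The lemma follows from $H\ge B/(3\ell)$ and $K\gtrsim\min\{B,d,T\}/\ell^2$.\qed

\subsection{Proof of Lemma \ref{lem:ball}}

Let $k=d-1$, so that $k\ge\max\{400,64\ell\}$. The \emph{safe arm} is $(1,\mathbf 0)$. The \emph{ball arms} are $(0,\vb)$ with $\vb\in\RR^k$ and $\|\vb\|\le1$. The action set is the same in all rounds and consists of the ball arms, with or without the safe arm.

Fix $r>0$ and draw $\bnu$ uniformly from $\{\pm k^{-1/2}\}^k$. Under $\QQ$, two ball arms are compared by the BTL model with rewards $4r\ip{\bnu}{\vb}$. The safe arm beats every ball arm, and its comparison with itself is a fair coin.

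Call a round \emph{active} if a ball arm is played. Put $N=2^{-14}k^2/r^2$. Let $A$ be the event that some ball arm played in the first $\lfloor N\rfloor$ active rounds has $\ip{\bnu}{\vb}>1/4$.

\noindent\textbf{Step 1: $\QQ(A)\le1/4$.}
Let $S$ consist of the algorithm's random seed and the transcript, stopped just before active round $\lfloor N\rfloor+1$ or at the horizon. Let $\QQ_{\bnu}$ be the law of $S$ given $\bnu$, and let $\bnu^i$ be $\bnu$ with coordinate $i$ flipped. By independence of the coordinates and convexity of relative entropy, the mutual information satisfies
\[
I(\bnu;S)\le\sum_{i=1}^kI(\nu_i;S\mid\bnu_{-i})\le\EE_{\bnu}\sum_{i=1}^k\KL(\QQ_{\bnu}\,\|\,\QQ_{\bnu^i}).
\]
Since $g'\le1/4$, the divergence between Bernoulli laws with means $g(u)$ and $g(u')$ is at most $(u-u')^2/8$. By the chain rule, a comparison of two ball arms with difference $(0,\zb)$ contributes at most $\sum_i8r^2z_i^2/k\le32r^2/k$ to the right side. Other comparisons contribute nothing. Hence $I(\bnu;S)\le32Nr^2/k=k/512$.

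If $\bnu$ and $S$ were independent, Hoeffding's inequality would bound the probability of $A$ by $2Te^{-k/32}\le e^{-k/64}$. The data processing inequality therefore gives
\[
\QQ(A)\le\frac{I(\bnu;S)+\log2}{k/64}\le\frac18+\frac{64\log2}k\le\frac14 .
\]

\noindent\textbf{Step 2: The first bound.}
Offer only the ball arms. Take $r=\min\{B/4,\,2^{-7}k/\sqrt T\}$ and $\btheta_*=(0,4r\bnu)$. Then $\QQ$ is the true law and $N\ge T$. On $A^c$ every round has regret at least $3r$. Averaging over $\bnu$ gives $\mathfrak R\ge\frac94rT\gtrsim\min\{BT,d\sqrt T\}$.

\noindent\textbf{Step 3: The second bound.}
Offer the safe arm as well, and let $\ell\le r\le B/16$. Let $E$ be the event that there are at most $N$ active rounds.

If $\QQ(E)\le1/2$, take $\btheta_*=(B/2,4r\bnu)$, which has norm at most $B$. The safe arm exceeds every ball arm by at least $B/4\ge\ell$. So all comparisons are faithful, and each active round costs at least $B/8$. Applying Lemma~\ref{lem:change} for each $\bnu$ and averaging, we get $\mathfrak R\ge\frac38\cdot NB/8\gtrsim Bd^2/r^2$.

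If $\QQ(E)>1/2$, then $\QQ(E\cap A^c)\ge1/4$. Take $\btheta_*=(2r,4r\bnu)$, which also has norm at most $B$. On $E\cap A^c$, every ball arm played has reward at most $r$, and the safe arm has reward $2r$. So all comparisons made are faithful. The best arm has reward $4r$, so each round costs at least $2r$. Lemma~\ref{lem:change} gives $\mathfrak R\ge\frac38rT$.\qed

\section{Proof of Lemma \ref{lem:ellipsoid}}\label{app:ellipsoid}

We describe a parameter by the mistakes that a second-order perceptron \citep{cesabianchi2005} makes while learning it. We then take a union bound over lists of mistakes, in the manner of \citet{bendavid2009}.

\noindent\textbf{Step 1: The event $\cE_2$.}
Let $\Lambda=\{4L\cdot2^k:k=0,1,\dots\}\cap[0,4B]$, so that $|\Lambda|\le L$. A \emph{gambler} is a level $\lambda\in\Lambda$ together with a deterministic sequence $(\sigma_i)\in\{-1,0,1\}^T$. Let $M$ be the number of nonzero $\sigma_i$. The gambler computes
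\[
\sbb_i=\sum_{j<i}\sigma_j\bar\zb_j,\qquad \hat x_i=\gamma\,\sbb_i^\top\Vb_i^{-1}\bar\zb_i,\qquad\text{where }\ \gamma=\frac\lambda{4\alpha^2}.
\]
If $\sigma_i=0$ and $|\hat x_i|\ge3\lambda/4$, it bets that $y_i=\sign\hat x_i$.

A bet is $\cH_i$-measurable and can occur only for $i\in\cG$. It is therefore won with conditional probability at most $g(4)\le e^{-1/60}$. So the probability that a given gambler opens with more than $120(M+1)L$ consecutive wins is at most $e^{-2(M+1)L}$. There are at most $(2T)^M\le e^{ML}$ sequences with $M$ nonzero entries, and
\[
L\sum_{M\ge0}e^{ML-2(M+1)L}\le2Le^{-2L}\le e^{-L}.
\]
Let $\cE_2$ be the event that no gambler opens with such a streak.

\noindent\textbf{Step 2: The gambler of a parameter.}
Work on $\cE_1\cap\cE_2$. Fix $t$ and $\btheta\in\cC_t$. Put $\vb=\btheta-\btheta_*$, $Q=\|\vb\|^2_{\Vb_t}$ and $x_i=\ip{\vb}{\bar\zb_i}$ for $i<t$. Since $\|\vb\|\le2B$ and $\Vb_i\preceq\Vb_t$,
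\begin{equation}\label{eq:Q}
Q\le4+\sum_{i<t}x_i^2,\qquad |x_i|\le\min\{4B,\ \alpha\sqrt Q\}.
\end{equation}
Fix $\lambda\in\Lambda$. Define recursively $\sigma_i=\sign(x_i-\hat x_i)$ if $i<t$ and $|x_i-\hat x_i|>\lambda/4$, and $\sigma_i=0$ otherwise. Expanding the square gives
\[
\|\sbb_{i+1}\|^2_{\Vb_{i+1}^{-1}}\le\|\sbb_{i+1}\|^2_{\Vb_i^{-1}}\le\|\sbb_i\|^2_{\Vb_i^{-1}}+\frac{2\sigma_i\hat x_i}\gamma+\sigma_i^2\alpha^2 .
\]
Summing over $i<t$, we obtain
\[
\sum_{i<t}\sigma_ix_i=\ip{\vb}{\sbb_t}\le\frac Q{2\gamma}+\frac\gamma2\|\sbb_t\|^2_{\Vb_t^{-1}}\le\frac{2\alpha^2Q}\lambda+\sum_{i<t}\sigma_i\hat x_i+\frac{M\lambda}8 .
\]
Since $\sum_{i<t}\sigma_i(x_i-\hat x_i)\ge M\lambda/4$, it follows that $M\le16\alpha^2Q/\lambda^2$.

This gambler wins every bet before round $t$. Indeed, if it bets in round $i<t$, then $x_i$ has the sign of $\hat x_i$ and $|x_i|\ge\lambda/2\ge2L$. The same is true of $\ip{\vb}{\zb_i}$. Since $|u_i|\le4<L$, the number $\ip{\btheta}{\zb_i}$ has that sign and absolute value above $L$. The constraint $y_i\ip{\btheta}{\zb_i}\ge-L$ now forces $y_i=\sign\hat x_i$.

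\noindent\textbf{Step 3: Summing over levels.}
Let $N_\lambda$ count the rounds $i<t$ with $|x_i|\ge\lambda$. In each such round, either $\sigma_i\ne0$ or the gambler bets. By the definition of $\cE_2$,
\[
N_\lambda\le M+120(M+1)L\le121L(M+1).
\]
If $N_\lambda>0$, then \eqref{eq:Q} gives $1\le\alpha^2Q/\lambda^2$, so $M+1\le17\alpha^2Q/\lambda^2$. In all cases, therefore, $\lambda^2N_\lambda\le2057L\alpha^2Q$. Consequently
\[
\sum_{i<t:\,|x_i|\ge4L}x_i^2\le\sum_{\lambda\in\Lambda}4\lambda^2N_\lambda\le8228L^2\alpha^2Q\le\frac Q2 .
\]
For $i\in\cG$ with $|x_i|<4L$, Lemma~\ref{lem:psi} gives
\[
x_i^2\le(1+4L)\,\psi(\ip{\vb}{\zb_i})\le2(1+4L)\big(\psi(\ip{\btheta}{\zb_i}-\mu_i)+\psi(\delta_i)\big).
\]
Both $\btheta$ and $\btheta_*$ satisfy the last constraint of $\cC_t$, so these terms sum to at most $4(1+4L)\beta\le17L\beta$. For $i\notin\cG$ we have $x_i=0$. Thus $Q\le4+17L\beta+Q/2$, which gives $Q\le36L\beta=\rho^2$.\qed

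\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:psi}
The function $\psi$ is even, convex, $1$-Lipschitz and increasing on $[0,\infty)$, and $\psi(a+b)\le2\psi(a)+2\psi(b)$. Moreover, $J(u,\mu)\ge\max\{g'(u),g'(\mu)\}\,\psi(u-\mu)$.
\end{lemma}
\begin{proof}
For $x\ge0$ we have $\psi'(x)=1-(1+x)^{-2}$, which gives the first properties. The bound on $\psi(a+b)$ follows from convexity and $\psi(2x)\le4\psi(x)$. Since $|g''|\le g'$, we have $g'(x)\ge g'(u)e^{-|x-u|}$. With $\delta=|u-\mu|$, integration gives
\[
|g(u)-g(\mu)|\ge g'(u)(1-e^{-\delta})\ge g'(u)\frac{\delta}{1+\delta}.
\]
Multiply by $\delta$ and use the symmetry of $J$.
\end{proof}

\begin{lemma}\label{lem:logconcave}
Let $X$ be a real log-concave variable with mean zero and standard deviation $s>0$. Then $\PP(X\ge0)\ge1/e$, $\PP(X\le0)\ge1/e$, the density of $X$ is at most $1/s$, and $\PP(|X|>xs)\le e^{1-x}$ for $x\ge0$. Consequently,
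\[
\EE\big[X^2e^{|X|/(2s)}\big]\le44s^2,\qquad \EE\psi(X)\ge\frac{s^2}{1+17s}.
\]
\end{lemma}
\begin{proof}
The first four statements are in \citet[Section 5]{lovasz2007}. Integrating the tail bound gives
\begin{gather*}
\EE\big[X^2e^{|X|/(2s)}\big]\le s^2\int_0^\infty(2x+x^2/2)e^{1-x/2}\,dx=16es^2\le44s^2,\\
\EE|X|^3\le s^3\int_0^\infty3x^2e^{1-x}\,dx=6es^3\le17s^3 .
\end{gather*}
Finally, $s^4\le\EE\psi(X)\cdot\EE[X^2(1+|X|)]$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:BL}
Let $p$ be a density with bounded support and mean $\mb$, proportional to $e^{-c\|\btheta\|^2/2}$ times a log-concave function, where $c>0$. Then $\log\EE_pe^{\lambda\ip{\btheta-\mb}{\zb}}\le\lambda^2\|\zb\|^2/(2c)$ for all $\lambda\in\RR$.
\end{lemma}
\begin{proof}
By \citet{brascamp1976}, the variance of $\ip{\btheta}{\zb}$ under any such density is at most $\|\zb\|^2/c$. The second derivative of the left side in $\lambda$ is this variance under an exponential tilt of $p$, which has the same form. The left side and its first derivative vanish at $\lambda=0$.
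\end{proof}

\begin{lemma}\label{lem:change}
Fix an algorithm and deterministic action sets, and let $\ell=\log(4T)$. Let $\PP$ be the law of the trajectory under the BTL model with parameter $\btheta$, and $\QQ$ its law under another feedback rule. Call a comparison \emph{faithful} if one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item the two rules give it the same outcome distribution;
\item its two rewards under $\btheta$ differ by at least $\ell$, and $\QQ$ always declares the better arm the winner.
\end{enumerate}
If a nonnegative function $Y$ of the trajectory vanishes unless all comparisons made are faithful, then $\EE_\PP Y\ge\frac34\EE_\QQ Y$.
\end{lemma}
\begin{proof}
Condition on the algorithm's random seed, so that the outcomes determine the trajectory. Consider a trajectory of positive $\QQ$-probability with only faithful comparisons. Its probability under $\PP$ is at least $g(\ell)^T\ge1-Te^{-\ell}=3/4$ times its probability under $\QQ$.
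\end{proof}

\end{document}
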